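# Dissipative Diffusion Models: From Monotone Score Networks to Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for stochastic diffusion samplers grow only polynomially in the time horizon when the learned reverse drift is dissipative. This hypothesis concerns the score network alone, which need not be a gradient and has to match the true score only in mean square. We ask which data distributions admit such a network, and show that they are essentially the strongly log-concave ones. If the negative score of a density $p$ lies within $\varepsilon$ of an $m$-strongly monotone vector field in $L^2(p)$, then $p$ lies within $\varepsilon/m$ of a strongly log-concave law in the 2-Wasserstein distance. The constant is optimal in every dimension. For gradient fields this is a classical transport–information inequality, and we remove the gradient hypothesis. We also treat fields that are dissipative only at large distances, and give dimension-free upper and lower bounds on the smallest training loss of a dissipative network. The proof rests on a new inequality for the faces of the log-concave maximum likelihood projection.

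## 1 Introduction

Wasserstein guarantees for diffusion models usually need a mechanism that stops errors from growing along the reverse process. One option is to assume that the data are strongly log-concave. Another is to require contraction from the learned dynamics, which can be built into the network. The second option looks more general, because it does not mention the data. This paper determines how much more general it is.

### 1.1 Background

In a score-based model [1], the data law $\mathcal P_0$ on $\mathbb R^d$ evolves under
$$dx_\tau=-f(\tau)x_\tau\,d\tau+g(\tau)\,dW_\tau .$$
Let $p_\tau$ be the density of $x_\tau$ and $s(\tau,\cdot)=\nabla\log p_\tau$ its score. Given a network $s_\theta$, samples are generated by
$$dy_t=\mu(t,y_t)\,dt+g(\tau)\,dW_t,\qquad \mu(t,x)=f(\tau)x+g^2(\tau)s_\theta(\tau,x),\qquad \tau=T-t .$$
Variance-preserving (VP) schedules have $f=g^2/2$. The Ornstein–Uhlenbeck (OU) schedule has $f=1$ and $g^2=2$.

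Pfarr, Timofte and Werner [2] analyze discretizations of arbitrary strong order. Besides regularity and initialization assumptions, their Theorem 2.2 uses the two conditions
$$\varepsilon(\tau):=\|s(\tau,\cdot)-s_\theta(\tau,\cdot)\|_{L^2(p_\tau)}\le\varepsilon, \tag{1}$$
$$\langle\mu(t,x)-\mu(t,y),x-y\rangle\le-\lambda|x-y|^2\quad\text{for all }x,y, \tag{2}$$
with $\lambda>0$. Condition (2) says that $-s_\theta(\tau,\cdot)$ is strongly monotone with constant
$$m(\tau)=\frac{\lambda+f(\tau)}{g^2(\tau)} .$$
As they observe, (2) alone does not constrain the data, while for $s_\theta=s$ it is a strong log-concavity condition. The case in between raises the following question.

> If a dissipative network has a small score-matching error, must the data be close to a log-concave law, uniformly in the dimension?

There are three obstacles to a positive answer.

1. For $d\ge2$, a monotone field need not have a potential.
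2. The Langevin diffusion driven by such a field need not have a log-concave invariant law (Section 3.3).
3. Condition (1) gives almost no information away from the typical set. In high dimension, segments between typical points leave that set, so a potential cannot simply be recovered by integrating along them.

### 1.2 Related Works

**Assumptions in Wasserstein analyses.** Gao, Nguyen and Zhu [3] work with strongly log-concave data, and Gentiloni-Silveri and Ocello [4] with weakly log-concave data. Dissipativity at large distances, in the sense of Eberle [5], is used for diffusion models in [6]. These works derive guarantees from structural hypotheses. We derive structure of the data from a hypothesis on the network. The non-gradient part of the score error is studied in [7], for its effect on the sampler.

**Transport–information inequalities.** Suppose that $u=\nabla U$ is $m$-strongly monotone. The Bakry–Émery criterion and Talagrand's inequality [8, 9] give
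$$\mathcal W_2(p,q)\le m^{-1}\|\nabla\log p+u\|_{L^2(p)},\qquad q\propto e^{-U}.$$
This answers the question for gradient networks and for $d=1$. In dimension one, Feng, Kao, Xu and Samworth [10] also identify the best monotone approximation of a score. For non-gradient $u$, contraction arguments [11, 12] compare $p$ with the invariant law of the diffusion with drift $-u$, and do not produce a log-concave law. We know of no earlier quantitative answer in that case.

**Tools.** The log-concave projection and its convex-order property are due to Cule and Samworth [13] and Dümbgen, Samworth and Schuhmacher [14]. Splitting an extremal problem along the flat pieces of its optimizer is an idea from needle and leaf decompositions [15, 16] and martingale transport [17]. Our convexity argument is Korevaar's concavity maximum principle [18]; see [19] for unbounded domains.

### 1.3 Our Contribution

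Theorem 2.1 gives the bound $\varepsilon/m$ without any gradient or smoothness assumption on the field. Theorem 2.2 shows that it cannot be improved. Hence, whenever the dissipative estimate of [2] certifies an accuracy, the data already lie within that distance of a strongly log-concave law (Corollary 2.3). Theorem 2.4 adds a converse for the time-integrated training loss, for all data with a finite second moment.

The main new ingredient is Proposition A.5. It implies that every density satisfying Assumption 1 below is the law of both members of an exchangeable pair $(X,X')$ with
$$\mathbb E\langle\nabla\log p(X)-\nabla\log p(X'),X-X'\rangle\ge0,\qquad \mathbb E|X-X'|^2\ge2\,\mathcal W_2(p,q)^2,$$
where $q$ is the log-concave projection of $p$. Thus pairs of typical points witness the whole distance from log-concavity.

### 1.4 Notation and Problem Setup

We identify laws with their densities and write $|\cdot|$ for the Euclidean norm. For $\kappa\ge0$, let $\mathcal C_\kappa$ be the set of probability densities
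$$q=e^{-\psi-\kappa|x|^2/2},\qquad \psi:\mathbb R^d\to(-\infty,\infty]\ \text{convex}.$$
Put $\operatorname{dist}(p,\mathcal C_\kappa)=\inf_{q\in\mathcal C_\kappa}\mathcal W_2(p,q)$. The *projection* of $p$ onto $\mathcal C_\kappa$ is the minimizer of $\mathrm{KL}(p\|\cdot)$ over $\mathcal C_\kappa$.

We use the following standard facts.

- **(F1)** A log-concave density is bounded by $Ce^{-a|x|}$ for some $a,C>0$. Marginals and weak limits of log-concave laws are log-concave. A log-concave vector satisfies $\mathbb E|Y|^4\le C(\mathbb E|Y|^2)^2$ with a universal constant. For $\kappa\le1$, the OU flow preserves $\mathcal C_\kappa$ [20, 21].
- **(F2)** A sequence of convex functions on $\mathbb R^d$ that is bounded in $L^1_{\rm loc}$ has a locally uniformly convergent subsequence. Along it, subgradients converge at every point where the limit is differentiable (cf. [22]).
- **(F3)** Let $p,q$ have finite first moments and $\int hq\le\int hp$ for all convex $h$. Then there are $X\sim p$ and $Y\sim q$ with $\mathbb E[X\mid Y]=Y$ [23].
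- **(F4)** If $p_\tau,q_\tau$ follow the OU flow for $\tau\ge t$ and have finite second moments, the relative de Bruijn identity [24] gives
$$\int_t^T\|\nabla\log p_\tau-\nabla\log q_\tau\|_{L^2(p_\tau)}^2\,d\tau\le\mathrm{KL}(p_t\|q_t).$$

## 2 Assumptions and Main Result

### 2.1 Assumptions and Merit Discussion

We first consider a single noise level.

**Assumption 1** (data). The density $p$ is positive and $C^1$. With $s=\nabla\log p$, we have $\int(|x|^2+|s|^2)\,p<\infty$.

**Assumption 2** (dissipative field). The map $u:\mathbb R^d\to\mathbb R^d$ is Borel, and for some $m>0$ and $c\ge0$,
$$\langle u(x)-u(y),x-y\rangle\ge m|x-y|^2-c\qquad\text{for all }x,y .$$

**Assumption 3** (score error). We have $\|s+u\|_{L^2(p)}\le\varepsilon$.

**On Assumption 1.** If $\mathcal P_0$ has a finite second moment, this holds for $p_\tau$ as soon as any Gaussian noise has been added. At $\tau=0$ it follows from the moment and Lipschitz assumptions of [2].

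**On Assumption 2.** Condition (2) is the case $c=0$ with $u=-s_\theta(\tau,\cdot)$. Positive $c$ covers two common relaxations.

- If $u$ is $L$-Lipschitz and $m$-strongly monotone on pairs at distance at least $R$, take $c=(m+L)R^2$.
- If $\langle u(x)-u(y),x-y\rangle\ge\alpha|x-y|^2-M|x-y|$, as under weak log-concavity, take $m=\alpha/2$ and $c=M^2/(2\alpha)$.

**On Assumption 3.** This is (1) at one time. No derivative of the error is controlled, so the curl of $u$ may be large.

### 2.2 Main Result

Theorem 2.1 is proved in Appendix A, and Theorems 2.2 and 2.4 in Appendix B.

**Theorem 2.1** (Distance to log-concavity). *Let Assumptions 1–3 hold. Let $0\le\kappa<m$ and $\bar\kappa=\max\{\kappa,m/2\}$. The projection $q$ of $p$ onto $\mathcal C_\kappa$ exists and satisfies*
$$\mathcal W_2(p,q)^2\le\Delta:=\int|x|^2(p-q)\le\frac{\varepsilon^2}{4\bar\kappa(m-\bar\kappa)}+\frac{c}{2\bar\kappa}. \tag{3}$$
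*In particular, if $c=0$, then*
$$\operatorname{dist}(p,\mathcal C_{m/2})\le\frac{\varepsilon}{m}. \tag{4}$$
*If $\log p-\frac L2|x|^2$ is concave, for example if $s$ is $L$-Lipschitz, then also*
$$\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)\le\tfrac12(L+\kappa)\Delta . \tag{5}$$

**Theorem 2.2** (Optimality). *Fix $d\ge1$ and $m,\varepsilon>0$. Among all $(p,u)$ satisfying Assumptions 1–3 with $c=0$, the supremum of $\operatorname{dist}(p,\mathcal C_0)$ equals $\varepsilon/m$.*

Applying (4) to $u=-s_\theta(\tau,\cdot)$ answers the question of Section 1.1.

**Corollary 2.3** (Dissipative samplers). *Assume (2) and $f\ge0$. At every $\tau$ where $g(\tau)\ne0$ and $p_\tau$ satisfies Assumption 1,*
$$\operatorname{dist}\big(p_\tau,\mathcal C_{m(\tau)/2}\big)\le\frac{g^2(\tau)}{\lambda+f(\tau)}\,\varepsilon(\tau).$$
*For every VP schedule this gives $\operatorname{dist}(p_\tau,\mathcal C_{1/4})\le2\varepsilon(\tau)$, independently of $d$, $T$ and $\lambda$.*

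The dissipative estimate in [2, Appendix B.3] contains the term $\sqrt2\,\varepsilon\sup g^2/\lambda$. That term already exceeds our bound for the distance from the target, early stopped if necessary, to a strongly log-concave law.

Training controls a time integral of $\varepsilon(\tau)^2$. For the OU schedule, define
$$\mathcal E_\lambda(t)=\inf_{s_\theta}\int_t^T\varepsilon(\tau)^2\,d\tau,\qquad \mathcal D_\lambda(t)=\inf_{q\in\mathcal C_{(1+\lambda)/2}}\mathrm{KL}(p_t\|q).$$
The first infimum is over all Borel fields satisfying (2) at forward times in $(t,T]$.

**Theorem 2.4** (Smallest training loss). *Let $\mathcal P_0$ have a finite second moment, let $0<\lambda\le1$, and let $0<t<t+\delta\le T$. Then*
$$\lambda\delta^2\,\mathcal D_{\lambda/2}(t+\delta)\ \le\ \mathcal E_\lambda(t)\ \le\ \mathcal D_\lambda(t).$$
*The upper bound is met by the exact score of an OU flow started from a strongly log-concave law.*

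So a dissipative network with loss $\mathcal E$ on $[t,T]$ can be replaced, after time $t+\delta$, by the exact score of a strongly log-concave model. The replacement is dissipative with rate $\lambda/2$ and has loss at most $\mathcal E/(\lambda\delta^2)$.

**Remark 2.5** (Scope). Bound (3) does not cover $\kappa=m$. We also do not know whether the dependence on $L$ in (5) can be removed. The Wasserstein bounds and Theorem 2.4 do not involve $L$.

## 3 Explicit Examples

### 3.1 A Lower Bound from One-Dimensional Marginals

Let $e_1,\dots,e_d$ be any orthonormal basis, and let $p_\tau^{(i)}$ be the law of $\langle e_i,x_\tau\rangle$. Marginals of log-concave laws are log-concave, and the squared transport cost splits over coordinates. Corollary 2.3 therefore gives
$$\varepsilon(\tau)^2\ \ge\ m(\tau)^2\sum_{i=1}^d\operatorname{dist}\big(p^{(i)}_\tau,\mathcal C_0\big)^2 .$$
No independence is required. If a fixed fraction of the marginals stay a fixed distance from log-concavity, every dissipative VP network has squared error at least of order $d$.

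### 3.2 Contractive Denoisers

Let $\tilde x=x_0+\sigma Z$, where $x_0$ has a finite second moment and $Z$ is an independent standard Gaussian. Let $D$ be an $\ell$-Lipschitz denoiser with $\ell<1$ and excess risk
$$\eta^2=\mathbb E\big|D(\tilde x)-\mathbb E[x_0\mid\tilde x]\big|^2 .$$
By Tweedie's formula, $u(x)=(x-D(x))/\sigma^2$ satisfies our assumptions with $m=(1-\ell)/\sigma^2$, $c=0$ and $\varepsilon=\eta/\sigma^2$. The law of $\tilde x$ is thus within $\eta/(1-\ell)$ of a strongly log-concave law.

### 3.3 Dissipativity Alone Does Not Give Log-Concavity

Take the OU schedule with $d=1$ and $y_0\sim\mathcal N(0,1)$. Use the drift $-y$ until time $T-\eta$, and $-y-\max\{y,0\}/\eta$ afterwards. Condition (2) holds with $\lambda=1$. As $\eta\to0$, the output converges in law to $\min\{Z,Z/e\}$, whose density jumps at the origin. By (F1), the output is not log-concave for small $\eta$. Independent copies give a dissipative sampler whose output has distance of order $\sqrt d$ from $\mathcal C_0$.

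Invariant laws can fail to be log-concave too. For $M\ge1$, the field
$$u(x)=(x_1,\ Mx_2-\sqrt M\sin x_1)$$
is $\frac12$-strongly monotone. Let $X$ be the stationary solution of $dX=-u(X)\,dt+\sqrt2\,dW$. Solving the second equation shows that $(X_1,\sqrt M X_2)$ converges in law to $(Z_1,\sin Z_1+Z_2)$ as $M\to\infty$. This limit is not log-concave, so neither is the invariant law for large $M$.

The conclusion of Theorem 2.1 therefore needs score accuracy as well as dissipativity.

## Appendix A: Proof of Theorem 2.1

### A.1 Proof Idea

Write the projection as $q=e^{-\psi-\kappa|x|^2/2}$. The sets on which $\nabla\psi$ is constant are the faces of $\psi$. We first show that $p$ and $q$ assign the same mass and the same barycenter $b$ to the faces. The transport cost is then at most the variance of $p$ within faces.

To bound this variance, we correlate vector fields with $x-b$. A strongly monotone field has correlation at least $m$ times the variance. For $\kappa=0$, we show that $-s$ has nonpositive correlation. The score error must account for the difference.

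The sign for $-s$ comes from perturbing $\psi$ in the direction $\operatorname{div}(b\circ\nabla\psi)$. This perturbation is admissible because a related elliptic equation preserves convexity.

Throughout, Assumption 1 holds and $\kappa\ge0$ is fixed.

### A.2 The Projection and Its Faces

For $\kappa=0$, the first lemma is essentially contained in [13, 14].

**Lemma A.1** (Projection). *The projection $q=e^{-\psi-\kappa|x|^2/2}$ exists and is unique. The function $\psi$ is finite and belongs to $L^1(p+q)$. Both $p$ and $r:=p-q$ belong to $W^{1,1}(\mathbb R^d)$, and*
$$\int\psi\,r=0,\qquad \int h\,r\ge0\quad\text{for every convex }h\in L^1(p). \tag{6}$$
*Every such $h$ also belongs to $L^1(q)$.*

*Proof.* The Gaussian logarithmic Sobolev inequality and Assumption 1 give $\log p\in L^1(p)$. Since $p>0$, any element of $\mathcal C_\kappa$ at finite divergence from $p$ has finite $\psi$.

For finite convex $\psi$, put $q_\psi=e^{-\psi-\kappa|x|^2/2}$, without normalization, and
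$$J(\psi)=\int p\,\Gamma\Big(\log\frac{q_\psi}{p}\Big),\qquad \Gamma(v)=e^v-1-v\ge\max\{0,|v|-1\}.$$
This is finite for $\psi=|x|^2/2$. A minimizing sequence is bounded in $L^1(p)$, and hence in $L^1_{\rm loc}$. By (F2) and Fatou's lemma, a minimizer $\psi\in L^1(p)$ exists. It is unique because $\Gamma$ is strictly convex. Set $q=q_\psi$, and note that
$$J(\psi)=\int\psi\,p+\int q_\psi+\text{const}.$$

By (F1), $q$ decays exponentially. Also $-C(1+|x|)\le\psi\le\log(1/q)$. Thus $e^{t(|\psi|+|x|)}q$ is integrable for small $t>0$, and we may differentiate $J$ under the integral.

Adding constants to $\psi$ gives $\int q=1$. Since $J$ equals $\mathrm{KL}(p\|q_\psi)$ on normalized densities, $q$ is the projection. The perturbation $(1+t)\psi$ gives $\int\psi r=0$. The perturbation $\psi+th$ with $t\downarrow0$ gives $\int hr\ge0$ for convex Lipschitz $h$. A general finite convex $h$ is an increasing limit of maxima of finitely many affine functions, so monotone convergence proves the remaining claims about $h$.

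Finally, $\nabla p=sp$ is integrable. The function $q$ is locally Lipschitz and unimodal on lines, so $\int|\partial_iq|\,dx_i\le2\sup_{x_i}q$. Exponential decay gives $\nabla q\in L^1$. ∎

For $z\in\mathbb R^d$, the *face* of slope $z$ is the closed convex set
$$F_z=\{x:z\in\partial\psi(x)\}=\operatorname*{argmax}_x\{\langle z,x\rangle-\psi(x)\}.$$
Let $X\sim p$ and $Y\sim q$. The function $\psi$ is almost surely differentiable at both points.

**Lemma A.2** (Masses and barycenters). *The vectors $\nabla\psi(X)$ and $\nabla\psi(Y)$ have the same law $\nu$. For $\nu$-almost every $z$,*
$$b(z):=\mathbb E[X\mid\nabla\psi(X)=z]=\mathbb E[Y\mid\nabla\psi(Y)=z]\in F_z .$$

*Proof.* Let $\ell(z,x)=a(z)+\langle v(z),x\rangle$, with $a$ and $v$ bounded and continuous. Let $\psi^*$ be the Legendre transform of $\psi$. For $t>0$, define
$$\psi_t(x)=\sup_z\{\langle z,x\rangle-\psi^*(z)+t\,\ell(z,x)\}.$$
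This function is convex, and $|\psi_t-\psi|\le Ct(1+|x|)$.

Fix a point $x$ where $\psi$ is differentiable, and let $z_t$ attain the supremum up to $t^2$. Then
$$t\,\ell(\nabla\psi(x),x)\le\psi_t(x)-\psi(x)\le t\,\ell(z_t,x)+t^2 .$$
Moreover $\psi(x)+\psi^*(z_t)-\langle z_t,x\rangle=O(t)$, so
$$\psi(y)\ge\psi(x)+\langle z_t,y-x\rangle-O(t)\quad\text{uniformly in }y .$$
It follows that $z_t$ stays bounded as $t\downarrow0$ and that its limit points lie in $\partial\psi(x)$. Hence $z_t\to\nabla\psi(x)$.

By (6), $\int(\psi_t-\psi)r\ge0$. Dividing by $t$ and using dominated convergence gives
$$\int\ell(\nabla\psi(x),x)\,r(x)\,dx\ge0 .$$
The same holds for $-\ell$, so the integral vanishes. Taking $v=0$ identifies the laws, and taking $a=0$ identifies the conditional means. The conditional law of $X$ is carried by the closed convex set $F_z$, which therefore contains its mean. ∎

### A.3 A Convexity-Preserving Equation

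**Lemma A.3.** *Let $G$ be smooth with $\delta I\preceq D^2G\preceq CI$ for some $\delta,C>0$. Let $h$ be smooth and convex, with bounded first and second derivatives. For every $t>0$, the equation*
$$w-t\operatorname{div}\big(\nabla G(\nabla w)\big)=h \tag{7}$$
*has a convex solution $w\in C^2(\mathbb R^d)$ with $D^2w$ bounded and $\|\nabla w\|_\infty\le\|\nabla h\|_\infty$.*

*Proof. Existence.* Let $\chi$ be a smooth cutoff that equals one on the unit ball and is supported in the ball of radius two. For $R\ge1$, extend
$$h_R=h(0)+\chi(\cdot/R)\,(h-h(0))$$
periodically from $[-3R,3R]^d$. The first two derivatives of $h_R$ are bounded uniformly in $R$.

On this torus, the strictly convex and coercive functional
$$\int\Big(t\,G(\nabla w)+\tfrac12(w-h_R)^2\Big)$$
has a minimizer $w_R\in H^1$. It solves (7) weakly with right-hand side $h_R$. Testing the difference of two such equations with the positive part of the difference of their solutions gives a comparison principle. Comparison with translates then shows $\|\nabla w_R\|_\infty\le\|\nabla h_R\|_\infty$.

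By difference quotients, $v=\partial_iw_R$ is a bounded $H^1$ solution of
$$t\operatorname{div}\big(D^2G(\nabla w_R)\nabla v\big)=v-\partial_ih_R .$$
The coefficients are bounded and uniformly elliptic, and the right-hand side is bounded. The De Giorgi–Nash estimate bounds $\nabla w_R$ in $C^\alpha$ on unit balls, for some $\alpha\in(0,1)$. The coefficients are then Hölder continuous, and the interior Schauder estimate bounds $\nabla w_R$ in $C^{1,\alpha}$ [25, Sections 8.9 and 8.11]. These bounds are uniform in $R$ and in the ball.

At a maximum of $w_R-h_R$,
$$w_R-h_R\le t\operatorname{tr}\big(D^2G(\nabla w_R)D^2h_R\big),$$
and the reverse inequality holds at a minimum. So $w_R-h_R$ is uniformly bounded. A subsequence converges in $C^2_{\rm loc}$ to a solution $w$ of (7) for which $w-h$, $\nabla w$ and $D^2w$ are bounded.

*Convexity.* Write $\bar x=(x+y)/2$ and
$$\Xi(x,y)=2w(\bar x)-w(x)-w(y).$$
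Since $h$ is convex, $\Xi\le4\|w-h\|_\infty$. For $\eta\in(0,1)$, let $(x,y)$ maximize $\Xi-\eta(|x|^2+|y|^2)$. Comparison with the origin gives $\eta(|x|^2+|y|^2)\le4\|w-h\|_\infty$. The first-order conditions therefore yield
$$|\nabla w(\bar x)-\nabla w(x)|+|\nabla w(\bar x)-\nabla w(y)|=O(\sqrt\eta).$$
Translating $x$ and $y$ together gives
$$2D^2w(\bar x)-D^2w(x)-D^2w(y)\preceq4\eta I .$$

Now insert (7) at the three points. The matrix $D^2G$ is Lipschitz on the range of $\nabla w$, the Hessian of $w$ is bounded, and $h$ is convex. Hence
$$\Xi(x,y)\le4t\eta\operatorname{tr}D^2G(\nabla w(\bar x))+O(\sqrt\eta)=O(\sqrt\eta).$$
The penalized maximum thus tends to zero with $\eta$. So $\Xi\le0$ everywhere, and $w$ is convex. Finally, a convex function bounded above by $h$ plus a constant has Lipschitz constant at most $\|\nabla h\|_\infty$. ∎

### A.4 The Face Inequality

Let $\mathcal G$ be the class of smooth convex functions on $\mathbb R^d$ with bounded first and second derivatives.

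**Lemma A.4.** *For every $G\in\mathcal G$,*
$$\int\langle\nabla G(\nabla\psi),\nabla r\rangle\le0 . \tag{8}$$
*Moreover, $\nu$ has a finite second moment.*

*Proof.* By mollifying maxima of finitely many affine minorants of $\psi$, choose $h_n\in\mathcal G$ with
$$\int|h_n-\psi|\,(p+q)\le n^{-2}.$$
Put $\delta_n=1/\big(n(1+\|\nabla h_n\|_\infty)\big)$. Apply Lemma A.3 to $G+\frac{\delta_n}2|\cdot|^2$ and $h_n$, with $t=1/n$. We obtain convex Lipschitz functions $w_n$ satisfying
$$w_n-h_n=\tfrac1n\operatorname{div}v_n,\qquad v_n=\nabla G(\nabla w_n)+\delta_n\nabla w_n .$$
Here $|\delta_n\nabla w_n|\le1/n$, so the fields $v_n$ are uniformly bounded. Each has a bounded derivative and may be integrated by parts against $W^{1,1}$ functions.

The divergence of $v_n$ is the trace of a product of two positive semidefinite matrices, so it is nonnegative. Therefore
$$\int|w_n-h_n|\,p=-\frac1n\int\langle v_n,\nabla p\rangle=O(1/n).$$
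Thus $w_n\to\psi$ in $L^1(p)$, and (F2) gives $v_n\to\nabla G(\nabla\psi)$ almost everywhere. By (6),
$$0\le n\int w_nr=n\int(h_n-\psi)r-\int\langle v_n,\nabla r\rangle .$$
The first term on the right has absolute value at most $1/n$. Dominated convergence proves (8).

For the second claim, use
$$\nabla r=s\,p+(\nabla\psi+\kappa x)\,q . \tag{9}$$
Take $G(z)=\eta^{-1}\sqrt{1+\eta|z|^2}$. Its gradient $\beta(z)=z/\sqrt{1+\eta|z|^2}$ satisfies $|\beta(z)|^2\le\langle\beta(z),z\rangle$. By (8), (9) and Lemma A.2,
$$\|\beta\|_{L^2(\nu)}^2\le\|\beta\|_{L^2(\nu)}\big(\|s\|_{L^2(p)}+\kappa\|Y\|_{L^2}\big).$$
Let $\eta\downarrow0$ and use monotone convergence. ∎

Define the variances within faces by
$$A=\mathbb E|X-b(\nabla\psi(X))|^2,\qquad B=\mathbb E|Y-b(\nabla\psi(Y))|^2 .$$

**Proposition A.5** (Face inequality). *Under Assumption 1,*
$$\mathbb E\big\langle s(X),\,X-b(\nabla\psi(X))\big\rangle\ \ge\ -\kappa B .$$

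*Proof.* Let $\omega$ be the image of the finite measure $|\nabla r|\,dx$ under $\nabla\psi$. It is absolutely continuous with respect to $\nu$. By (9), Lemma A.4 and the Cauchy–Schwarz inequality, $b\in L^1(\omega)$ and $|x||\nabla r|\in L^1$.

We claim that $b$ lies in the $L^1(\omega)$-closure of $\{\nabla G:G\in\mathcal G\}$.

*Step 1: truncation.* The function
$$G_R(z)=\max_{|x|\le R}\{\langle z,x\rangle-\psi(x)\}$$
is convex and $R$-Lipschitz. If $|b(z)|\le R$, then $b(z)\in F_z$ is a maximizer, so $b(z)\in\partial G_R(z)$. Set $b_R(z)=b(z)$ in this case. Otherwise let $b_R(z)$ be the element of least norm in $\partial G_R(z)$.

Then $|b_R|\le|b|$, and $b_R\to b$ in $L^1(\omega)$ as $R\to\infty$. It suffices to approximate $b_R$ for fixed $R$.

*Step 2: smoothing.* Let $\eta\in(0,1)$. By Lusin's theorem, there is a compact set $K$ with $\omega(K^c)\le\eta$ on which $b_R$ is a continuous selection of $\partial G_R$. Choose $\delta>0$ with $\delta\max_K|z|\le\eta$, and set
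$$H(z)=\max_{y\in K}\Big\{G_R(y)+\tfrac\delta2|y|^2+\langle b_R(y)+\delta y,\,z-y\rangle\Big\}.$$
The function $H$ is convex and $(R+1)$-Lipschitz. The expression in braces is at most
$$G_R(z)+\tfrac\delta2|z|^2-\tfrac\delta2|z-y|^2,$$
with equality for $y=z$. So for $z\in K$, the unique maximizer is $y=z$. The affine functions depend continuously on $y\in K$, and hence $H$ is differentiable at $z$ with $\nabla H(z)=b_R(z)+\delta z$.

Mollifications $H_j$ of $H$ belong to $\mathcal G$, and $\nabla H_j\to\nabla H$ on $K$ by (F2). Consequently
$$\limsup_j\|\nabla H_j-b_R\|_{L^1(\omega)}\le\eta\,\omega(\mathbb R^d)+(2R+1)\eta .$$
Since $\eta$ is arbitrary, the claim follows.

*Step 3: conclusion.* The claim and (8) give $\int\langle b(\nabla\psi),\nabla r\rangle\le0$. Integration by parts gives $\int\langle x,\nabla r\rangle=-d\int r=0$. Subtracting and using (9),
$$\mathbb E\big\langle s(X),X-b(\nabla\psi(X))\big\rangle+\mathbb E\big\langle\nabla\psi(Y)+\kappa Y,\,Y-b(\nabla\psi(Y))\big\rangle\ge0 .$$
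By Lemma A.2, $Y-b(\nabla\psi(Y))$ is centered given $\nabla\psi(Y)$. The second expectation therefore equals $\kappa B$. ∎

### A.5 Main Proof

*Proof of Theorem 2.1.* By (6) and (F3), there is a coupling with $\mathbb E[X\mid Y]=Y$. Its cost is $\mathbb E|X|^2-\mathbb E|Y|^2=\Delta$. Together with Lemma A.2, this gives
$$\mathcal W_2(p,q)^2\le\Delta=A-B\le A . \tag{10}$$

Put $\xi=X-b(\nabla\psi(X))$. Let $X'$ be a conditionally independent copy of $X$ given $\nabla\psi(X)$, so that $\mathbb E|X-X'|^2=2A$. Assumptions 1 and 3 give $u\in L^2(p)$. By Assumption 2,
$$\mathbb E\langle u(X),\xi\rangle=\tfrac12\mathbb E\langle u(X)-u(X'),X-X'\rangle\ge mA-\tfrac c2 .$$
On the other hand, Assumption 3 and Proposition A.5 give
$$\mathbb E\langle u(X),\xi\rangle=\mathbb E\langle(u+s)(X),\xi\rangle-\mathbb E\langle s(X),\xi\rangle\le\varepsilon\sqrt A+\kappa B .$$
Substituting $B=A-\Delta$, we obtain
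$$\kappa\Delta+(m-\kappa)A\le\varepsilon\sqrt A+\tfrac c2 .$$
Since $\Delta\le A$, the left-hand side does not increase when the coefficient $\kappa$ is replaced by $\bar\kappa$. Hence
$$\bar\kappa\Delta\le\varepsilon\sqrt A-(m-\bar\kappa)A+\frac c2\le\frac{\varepsilon^2}{4(m-\bar\kappa)}+\frac c2 .$$
With (10), this proves (3). Taking $\kappa=m/2$ and $c=0$ gives (4).

For (5), apply (6) to the convex function $\frac L2|x|^2-\log p\in L^1(p)$. This gives $\int r\log p\le L\Delta/2$. Since $\int\psi r=0$,
$$\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=\int\Big(\log p+\psi+\frac\kappa2|x|^2\Big)r\le\frac{L+\kappa}2\,\Delta .\qquad∎$$

## Appendix B: Proof of Theorems 2.2 and 2.4

*Proof of Theorem 2.2.* The upper bound follows from (4). For the lower bound, let $R$ be large, and set
$$\eta=\frac{\varepsilon^2}{m^2R^2},\qquad p^R=(1-\eta)\,\mathcal N(0,I/m)+\eta\,\mathcal N(Re_1,I/m),\qquad u(x)=mx .$$
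Let $X\sim p^R$, let $E$ be the event that the second component is chosen, and put $\pi(x)=\mathbb P(E\mid X=x)$. Then $s+u=mR\,\pi e_1$. Since $\mathbb E\pi(X)^2\le\mathbb E\pi(X)=\eta$, Assumption 3 holds. Assumptions 1 and 2 are immediate.

Choose a log-concave $Y$, coupled with $X$ and $E$, such that
$$\|X-Y\|_{L^2}\le\operatorname{dist}(p^R,\mathcal C_0)+1/R .$$
The second moment of $X$ does not depend on $R$, and the distance is at most $\varepsilon/m$. By (F1), $\|Y\|_{L^4}$ is therefore bounded as $R\to\infty$. Thus
$$\|X-Y\|_{L^2}\ge\|X\mathbf 1_E\|_{L^2}-\|Y\mathbf 1_E\|_{L^2}\ge R\sqrt\eta-\|Y\|_{L^4}\,\eta^{1/4}\longrightarrow\frac\varepsilon m .\qquad∎$$

*Proof of Theorem 2.4. Upper bound.* Start an OU flow $q_\tau$ at time $t$ from the projection of $p_t$ onto $\mathcal C_{(1+\lambda)/2}$. Since $\lambda\le1$, (F1) shows that the flow stays in this class. The drift $x+2\nabla\log q_\tau$ therefore satisfies (2) for $\tau>t$. By (F4), the loss of $\nabla\log q_\tau$ is at most $\mathcal D_\lambda(t)$.

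*Lower bound.* Fix an admissible network and $\tau\in(t,t+\delta)$ with $\varepsilon(\tau)<\infty$. Apply Theorem 2.1 to $p_\tau$ with
$$m=\frac{1+\lambda}2,\qquad\kappa=\frac12+\frac\lambda4,\qquad c=0 .$$
It gives $q\in\mathcal C_\kappa$ with
$$\mathcal W_2(p_\tau,q)^2\le\frac{\varepsilon(\tau)^2}{\kappa\lambda}\le\frac{2\varepsilon(\tau)^2}{\lambda}.$$

Evolve both laws for the time $\sigma=t+\delta-\tau$. The image $q'$ of $q$ still belongs to $\mathcal C_\kappa$. The OU transition laws from $x$ and $y$ have relative entropy $|x-y|^2/\big(2(e^{2\sigma}-1)\big)$. Joint convexity of relative entropy now yields
$$\mathcal D_{\lambda/2}(t+\delta)\le\mathrm{KL}(p_{t+\delta}\|q')\le\frac{\mathcal W_2(p_\tau,q)^2}{4\sigma}\le\frac{\varepsilon(\tau)^2}{2\lambda\sigma}.$$
So $\varepsilon(\tau)^2\ge2\lambda(t+\delta-\tau)\,\mathcal D_{\lambda/2}(t+\delta)$. Integrating over $(t,t+\delta)$ completes the proof. ∎
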